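\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\xad}{x_\alpha^\delta}
\newcommand{\xdag}{x^\dagger}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Arbitrarily slow convergence of $\ell^1$-regularization for
H\"older stable problems on the Wiener algebra}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Flemming, Hofmann and Veseli\'c observed that multiplication operators on the
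Wiener algebra are bounded below on $n$-sparse sequences, with a bound
$1/\gamma_n$ independent of the support. We ask when such bounds force
$\ell^1$-regularization to converge at a definite rate. For data in $L^\infty$
the answer is a dichotomy. If $\liminf\gamma_n/\sqrt n<\infty$, the method is
order optimal on the balls of $\ell^q$, $0<q<1$. Under every faster growth it
can be arbitrarily slow, for every parameter choice and for solutions with
arbitrarily fast decay, while $\ell^q$-regularization keeps the optimal H\"older
rate up to a logarithm. We also construct a convolution operator on $\ell^2(\Z)$
for which $\ell^q$-regularization has a H\"older rate on $\ell^q$ for every
$q<1$, but $\ell^1$-regularization has none, even for a rapidly decaying
solution.
\end{abstract}

\noindent\textbf{MSC2020 subject classification:} 65J20, 47A52, 42A55, 43A20

\section{Introduction}

For linear ill-posed problems with almost sparse solutions, the $\ell^1$-norm is
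the standard convex substitute for the nonconvex $\ell^q$-penalties, $0<q<1$.
Let $A$ be a bounded linear operator from $\ell^1$ into a Banach space $Y$, and
suppose that $\xdag$ is to be recovered from data $y^\delta$ with
$\|A\xdag-y^\delta\|_Y\le\delta$. Given $1\le p<\infty$ and $\alpha>0$,
$\ell^1$-regularization returns a minimizer $\xad$ of
\begin{equation}\label{eq:l1}
\|Ax-y^\delta\|_Y^p+\alpha\|x\|_1\to\min,\qquad x\in\ell^1.
\end{equation}

Rates for non-sparse $\xdag$ were obtained in \cite{BFH,FH} under conditions on
the range of $A^*$. Flemming, Hofmann and Veseli\'c \cite{FHV} merged these
conditions into one with three items, recalled as Assumption~\ref{as:source}
below. They proved that the first two items, if imposed for all supports, amount
to the \emph{restricted injectivity property}
\begin{equation}\label{eq:rip}
\|x\|_1\le\gamma_n\|Ax\|_Y\qquad\text{whenever }|\supp x|\le n,\quad n\in\N.
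\end{equation}
Their main example comes from harmonic analysis. Write $\T=\mathbb R/\Z$,
$e(t)=e^{2\pi it}$ and $(Lx)(t)=\sum_{k\in\Z}x_ke(kt)$. By a \emph{weight} we
mean a measurable function $g:\T\to(0,1]$, and we put
\begin{equation}\label{eq:Ag}
A_g:\ell^1(\Z)\to Y=L^r(\T),\qquad A_gx=g\cdot Lx,\qquad 1\le r\le\infty.
\end{equation}
If $r=\infty$ and $g=1$ on a set $E$ of positive measure, the Tur\'an--Nazarov
inequality \cite{Naz} gives \eqref{eq:rip} with $\gamma_n=(14/|E|)^{n-1}$, see
\cite[Section~6]{FHV}. For $r=2$, inverting $A_g$ is deconvolution on the
integers. The third item, and with it the rate of convergence, is not examined
for this example in \cite{FHV}.

Later work has been on the positive side. Flemming and Gerth \cite{FG} showed
that injectivity and weak*-to-weak continuity imply all three items for initial
segments of indices, with some constants $\gamma_n$. Gerth and Hofmann \cite{GH}
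extended this to weak*-to-weak* continuous operators. Neither result compares
the resulting rate with the stability of the problem. Miller and Hohage
\cite{MH} proved order optimality when $\|Ax\|_Y$ is equivalent to a weighted
$\ell^2$-norm of $x$; see \cite{RBHR} for optimal rates in a statistical
setting. By translation invariance, such an equivalence holds for $A_g$ only if
$\|A_gx\|_Y$ is equivalent to $\|x\|_2$.

Our aim is to decide whether stability of $A_g$ on sparse or almost sparse
sequences is inherited by $\ell^1$-regularization. For $r=\infty$, the setting
of \cite{FHV}, we determine exactly which growth of the constants in
\eqref{eq:rip} guarantees a rate. Growth like $\sqrt n$ along a subsequence
yields the best possible rate (Theorem~\ref{th:root}). Any faster growth
guarantees no rate at all, even if the third item holds with a constant $c$
arbitrarily close to the admissible range $c<1$ (Theorem~\ref{th:slow}). A second
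construction works for all $r$ at once, and so includes data in a Hilbert space.
It gives a problem that is H\"older stable on the balls of every $\ell^q$, $q<1$,
and on which \eqref{eq:l1} has no H\"older rate (Theorem~\ref{th:hilbert}).

It is well known that nonconvex decoders need weaker hypotheses than
$\ell^1$-minimization \cite{CDD,Gra,SY}, and that matrices on which
$\ell^1$-minimization fails can be built by prescribing one null vector
\cite{DG}. This freedom is not available for \eqref{eq:Ag}. If $A_gx$ is small,
then so is $A_g(x*z)$ for every $z$ in the unit ball of $\ell^1$, and the
stability estimate has to survive all these convolutions at all sparsity levels.
We know of no earlier separation of this kind between $q=1$ and $q<1$ for a
translation invariant problem. For sparse recovery viewed as minimal
extrapolation in the Wiener algebra we refer to Kahane \cite{Kah}.

Section~\ref{sc:source} collects the conditions and the elementary error bounds.
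Sections~\ref{sc:root} and~\ref{sc:slow} contain the two halves of the
dichotomy, Section~\ref{sc:hilbert} treats general $r$, and
Section~\ref{sc:outlook} states what remains open.

\section{Source conditions and error bounds}\label{sc:source}

Sequences are complex and indexed by $\Z$. All sequences constructed for the
lower bounds will be real, so the examples apply to real sequence spaces too.
The Wiener algebra $\W=L\ell^1$ carries the submultiplicative norm
$\|Lx\|_\W=\|x\|_1$. This norm dominates the supremum norm and is invariant under
$f\mapsto f(\Lambda\,\cdot)$, $\Lambda\in\N$. We write $\hat f(k)$ for Fourier
coefficients and call $\supp\hat f$ the spectrum of $f$. Polynomials are always
trigonometric. With $P_M$ the coordinate projection onto $M\subseteq\Z$, let
\[
\sigma_n(x)=\sigma_n(Lx)=\min_{|M|\le n}\|(I-P_M)x\|_1 .
\]

We use three classical objects. The Fej\'er kernel $F_H$, $H\in\N$, has
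coefficients $(1-|k|/H)_+$ and satisfies $0\le F_H(t)\le\min\{H,1/(4Ht^2)\}$ for
$|t|\le\frac12$. The triangle function $\Delta_a(t)=(1-|t|/a)_+$,
$0<a\le\frac12$, has $\|\Delta_a\|_\W=1$ and
$0\le\hat\Delta_a(k)\le1/(\pi^2ak^2)$. If $m$ is a power of two, the
Rudin--Shapiro signs $\omega_k\in\{-1,1\}$ satisfy (see \cite{Rud})
\begin{equation}\label{eq:rs}
\Bigl|\sum_{k=1}^m\omega_ke(kt)\Bigr|\le\sqrt{2m}\qquad\text{for all }t\in\T.
\end{equation}

The following is \cite[Assumption~2.1]{FHV} for arbitrary supports, except that
we admit every $c\ge0$, whereas \cite{FHV} requires $c<1$.

\begin{assumption}\label{as:source}
For each $n\in\N$, each $M\subset\Z$ with $|M|\le n$ and each sequence $\xi$
which is unimodular on $M$ and zero elsewhere, there is $\eta\in Y^*$ with
\begin{itemize}
\item[(i)] $\|\eta\|_{Y^*}\le\gamma_n$,
\item[(ii)] $P_MA^*\eta=\xi$,
\item[(iii)] $\|(I-P_M)A^*\eta\|_\infty\le c$.
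\end{itemize}
\end{assumption}

By a standard duality this is the robust null space property of
\cite[Section~4.3]{FR}.

\begin{lemma}\label{le:dual}
Assumption~\ref{as:source} holds if and only if
\begin{equation}\label{eq:nsp}
\|P_Mx\|_1\le c\,\|(I-P_M)x\|_1+\gamma_n\|Ax\|_Y
\end{equation}
for all $x\in\ell^1$, $n\in\N$ and $|M|\le n$.
\end{lemma}

\begin{proof}
To obtain \eqref{eq:nsp}, choose $\xi$ with $\xi_kx_k=|x_k|$ on $M$ and pair
$A^*\eta$ with $x$. Conversely, by \eqref{eq:nsp} the functional
$((I-P_M)x,Ax)\mapsto\sum_k\xi_kx_k$ is well defined on a subspace of
$\ell^1\times Y$ and dominated by the seminorm $c\|z\|_1+\gamma_n\|y\|_Y$. A
Hahn--Banach extension is a pair $(\zeta,\eta)$ with $\|\zeta\|_\infty\le c$,
$\|\eta\|_{Y^*}\le\gamma_n$ and $\xi=(I-P_M)\zeta+A^*\eta$.
\end{proof}

If $c<1$, then \cite[Theorem~2.2]{FHV} yields, for a suitable choice of $\alpha$,
\begin{equation}\label{eq:fhv}
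\|\xad-\xdag\|_1
=\cO\Bigl(\inf_{n\in\N}\bigl(\sigma_n(\xdag)+\gamma_n\delta\bigr)\Bigr).
\end{equation}
The proof there needs only \eqref{eq:nsp} and the triangle inequality, so it
covers complex sequences. From now on $A=A_g$. The argument of Donoho and Stark
\cite{DS} shows that \eqref{eq:fhv} always applies with \emph{some} constants.
Thus only the speed of convergence is in question.

\begin{proposition}\label{pr:always}
Let $c\in(0,1)$ and choose $\tau_n>0$ with $|\{g<\tau_n\}|\le c/((1+c)n)$. Then
Assumption~\ref{as:source} holds with $\gamma_n=(1+c)n/\tau_n$.
\end{proposition}

\begin{proof}
We have $|x_k|\le\int_\T|Lx|\le\frac{c}{(1+c)n}\|x\|_1+\tau_n^{-1}\|A_gx\|_Y$.
Summing over $k\in M$ and rearranging gives \eqref{eq:nsp}.
\end{proof}

For arbitrary $c$, inequality \eqref{eq:nsp} implies the stability estimate
\begin{equation}\label{eq:stab}
\|x\|_1\le c_n\,\sigma_n(x)+\gamma_n\|A_gx\|_Y
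\qquad\text{for all }x\in\ell^1,\ n\in\N,
\end{equation}
with $c_n=1+c$, and \eqref{eq:stab} in turn implies \eqref{eq:rip}. Nonconvex
penalties can exploit \eqref{eq:stab}, with the parameter choice of Cheng and
Yamamoto \cite{CY}.

\begin{lemma}\label{le:upper}
For $0<q\le1$ and $\alpha>0$ the functional
$\|A_gx-y^\delta\|_Y^p+\alpha\|x\|_q^q$ has a minimizer. If \eqref{eq:stab} holds,
$q<1$, $\|\xdag\|_q\le\varrho$ and $\alpha=\delta^p$, then every minimizer
$z^\delta$ satisfies
\[
\|z^\delta-\xdag\|_1\le C(p,q,\varrho)\,
\inf_{n\in\N}\bigl(c_n\,n^{1-1/q}+\gamma_n\delta\bigr).
\]
\end{lemma}

\begin{proof}
A minimizing sequence is bounded in $\ell^1$, so a subsequence converges
componentwise. Its image under $A_g$ then converges weakly* in $L^\infty(\T)$.
The first term is lower semicontinuous under this convergence, and so is the
second by Fatou's lemma. Comparing $z^\delta$ with $\xdag$ gives
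$\|z^\delta\|_q^q\le1+\varrho^q$ and
$\|A_gz^\delta-y^\delta\|_Y^p\le(1+\varrho^q)\delta^p$. Now apply
\eqref{eq:stab} to $x=z^\delta-\xdag$ and use Stechkin's inequality
$\sigma_n(x)\le n^{1-1/q}\|x\|_q$.
\end{proof}

Our lower bounds concern the error under the best parameter choice,
\[
\cE(\xdag,\delta)=\sup_{\|y^\delta-A_g\xdag\|_Y\le\delta}\
\inf\bigl\{\|\xad-\xdag\|_1:\ \alpha>0,\ \xad\text{ solves }\eqref{eq:l1}\bigr\}.
\]
They hold for every exponent $p$.

\begin{lemma}\label{le:lower}
Let $L\xdag=h+h'$, where $h,h'\in\W$ have disjoint spectra, and let $f\in\W$
satisfy $\|gf\|_{L^\infty}\le\delta$. Then
$\cE(\xdag,\delta)\ge\|h\|_\W-\|f-h\|_\W$.
\end{lemma}

\begin{proof}
Define $z$ by $Lz=L\xdag-f=h'+(h-f)$ and take $y^\delta=A_gz$. For every $\alpha$,
comparison with $z$ in \eqref{eq:l1} gives
\[
\|\xad\|_1\le\|z\|_1\le\|\xdag\|_1-\|h\|_\W+\|f-h\|_\W. \qedhere
\]
\end{proof}

\section{Square root growth}\label{sc:root}

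\begin{theorem}\label{th:root}
Let $1\le r\le\infty$ and let $A_g$ satisfy \eqref{eq:rip} with
$\gamma:=\liminf_n\gamma_n/\sqrt n<\infty$. Then
\begin{equation}\label{eq:l2}
\|x\|_2\le2\gamma\,\|A_gx\|_Y\qquad\text{for all }x\in\ell^1.
\end{equation}
Consequently Assumption~\ref{as:source} holds with $c=0$ and the constants
$2\gamma\sqrt n$. For $\xdag\in\ell^q$, $0<q<1$, and suitable $\alpha$ we have
\begin{equation}\label{eq:best}
\|\xad-\xdag\|_1=\cO\bigl(\delta^{\frac{2-2q}{2-q}}\bigr).
\end{equation}
\end{theorem}

\begin{remark}\label{re:best}
Applied to a unit sequence, \eqref{eq:l2} gives $\gamma\ge\frac12$, so slower
growth than $\sqrt n$ cannot occur. Moreover, no method improves the order
\eqref{eq:best} uniformly on the unit ball of $\ell^q$, whatever the weight.
Indeed, for $m$ a power of two the sequences
$\pm m^{-1/q}(\omega_1,\dots,\omega_m)$ have $\ell^1$-distance $2m^{1-1/q}$, and
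by \eqref{eq:rs} their images have norm at most $\sqrt2\,m^{1/2-1/q}$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{th:root}]
By density we may assume $\supp x\subseteq[-d,d]$. Put $f=Lx$. For an odd prime
$H$ and $a\in\{1,\dots,H-1\}$ let $v_a$ be the polynomial with coefficients
$\hat F_H(k)\,e(ak^2/H)$. By the evaluation of Gauss sums,
$e(ak^2/H)=\sum_{j=0}^{H-1}b_je(jk/H)$ with $|b_j|=H^{-1/2}$. Hence
\[
|v_a(t)|\le H^{-1/2}\sum_{j=0}^{H-1}F_H(t+j/H)=\sqrt H .
\]
The polynomial $v_af$ has fewer than $2H+2d$ terms, so \eqref{eq:rip} gives
\begin{equation}\label{eq:chirp1}
\|v_af\|_\W\le\gamma_n\sqrt H\,\|A_gx\|_Y\qquad\text{if }n\ge2H+2d.
\end{equation}

For a lower bound let $G(s,t)=\sum_lx_le(l^2s+lt)$. Since
$|\hat F_H(k-l)-\hat F_H(k)|\le d/H$ for $|l|\le d$, we have
\[
|\widehat{v_af}(k)|\ge\hat F_H(k)\,\bigl|G(a/H,-2ak/H)\bigr|-\frac dH\|x\|_1 .
\]
The numbers $\hat F_H(k)$ add up to one on each residue class modulo $H$. Summing
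over $|k|<H$ we therefore get
\begin{equation}\label{eq:chirp2}
\|v_af\|_\W\ge\sum_{j=0}^{H-1}|G(a/H,j/H)|-2d\|x\|_1 .
\end{equation}

Combine \eqref{eq:chirp1} and \eqref{eq:chirp2}, average over $a$ and divide by
$H$. Let $n\to\infty$ along a sequence with $\gamma_n/\sqrt n\to\gamma$, and let
$H$ be the largest prime not exceeding $n/2-d$. Then $n/H\to2$ by the prime
number theorem, and the Riemann sums converge. We obtain
\[
\|G\|_{L^1(\T^2)}\le\sqrt2\,\gamma\,\|A_gx\|_Y .
\]
The numbers $l_1+l_2$ and $l_1^2+l_2^2$ determine $\{l_1,l_2\}$. Thus
$\|G\|_{L^4}^4\le2\|x\|_2^4$, and H\"older's inequality gives
$\|G\|_{L^1}\ge\|G\|_{L^2}^3/\|G\|_{L^4}^2\ge\|x\|_2/\sqrt2$ for $x\ne0$. This
proves \eqref{eq:l2}. The other assertions follow from
$\|P_Mx\|_1\le\sqrt n\,\|x\|_2$, Lemma~\ref{le:dual} and \eqref{eq:fhv}.
\end{proof}

\section{Faster growth}\label{sc:slow}

An index function is a continuous, strictly increasing function on $[0,\infty)$
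which vanishes at zero.

\begin{theorem}\label{th:slow}
Let $Y=L^\infty(\T)$, $c>1$ and $\varepsilon\in(0,\frac12)$. Let
$\gamma_n\ge c\sqrt n$ with $\gamma_n/\sqrt n\to\infty$, let $\psi$ be an index
function, and let $(s_k)_{k\in\Z}$ be positive and summable. Then there are an
even weight $g$, continuous on $\T\setminus\{0\}$ and equal to one outside
$[-\varepsilon,\varepsilon]$, and a real sequence $\xdag$ with
$|\xdag_k|\le s_k$ for all $k$, such that
\begin{itemize}
\item[(a)] $A_g$ satisfies Assumption~\ref{as:source}, and hence \eqref{eq:rip},
with the given constants $c$ and $\gamma_n$,
\item[(b)] $\cE(\xdag,\delta)\ge\psi(\delta)$ for all sufficiently small
$\delta>0$.
\end{itemize}
\end{theorem}

\begin{remark}
Take $\gamma_n=c\sqrt n\,(1+\ln n)$. By (a) and Lemma~\ref{le:upper}, for each
$q<1$ the error of $\ell^q$-regularization is
\[
\cO\bigl(\delta^{\frac{2-2q}{2-q}}\ln(1/\delta)\bigr)
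\]
uniformly on the balls of $\ell^q$. By Remark~\ref{re:best} this is within a
logarithm of the best rate for $g\equiv1$. Yet for a solution with
$|\xdag_k|\le1/|k|!$ the error of $\ell^1$-regularization may exceed, say,
$1/\ln\ln(1/\delta)$. The theorem also shows that the range $c<1$ in
\cite[Theorem~2.2]{FHV} cannot be enlarged to include any $c>1$.
\end{remark}

The idea is as follows. We take a polynomial $w$ with small supremum and
$\|w\|_\W$ slightly above one, and an average $v$ of very many lacunary cosines,
so that $\|v\|_\W=1$. If $g$ is small wherever $v$ is not close to $w$, then
\eqref{eq:l1} prefers $v$ to $w$. Stability survives because the set where $v$ is
close to $w$ carries most of the mass of a Riesz product adapted to any given
support. Riesz products and level sets of such averages are familiar from the
theory of thin sets \cite{GM} and from Ruzsa's niveau sets \cite{Ruz}. Here the
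coefficient of the Riesz product is the function $w$.

We call a nonnegative polynomial with integral one a \emph{density}. For finite
$M\subset\Z$ and a function or measure $R$ we put
\[
\|R\|_M=\sup_{l\in\Z}\sum_{k\in M}|\hat R(k-l)|.
\]
Clearly $\|fR\|_M\le\|f\|_\W\|R\|_M$.

\begin{lemma}\label{le:riesz}
Let $w$ be a real polynomial with $|w|\le\frac12$ and $\|w^k\|_\W\le b$ for all
$k\ge0$. Let $N,d\in\N$ and $\kappa>0$. Then there are an even real polynomial $v$
with $\|v\|_\W=1$ and an integer $d'>\max\{d,2\deg(v-w)\}$ with the following
property. For each $M$ with $|M|\le N$ and each density $R$ of degree at most $d$
there is a density $R'$ of degree at most $d'$ such that
\begin{itemize}
\item[(a)] $\widehat{R'}=\hat R$ on $[-d,d]$ and on $M-M$,
\item[(b)] $\|R'\|_M\le b\,\|R\|_M$,
\item[(c)] $\int_\T(v-w)^2R'\le\kappa$.
\end{itemize}
\end{lemma}

\begin{proof}
Choose an integer $D>N^2$ with $1/D+N^4/D^2\le\kappa$. Set
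\[
H=d+(D+2)\deg w,\qquad\lambda_i=(4H+1)5^{i-1},\qquad
v(t)=\frac1D\sum_{i=1}^D\cos2\pi\lambda_it,
\]
and $d'=2H+2\sum_{i\le D}\lambda_i$. Reducing first modulo $4H+1$ and then
repeatedly modulo $5$, we see that for $s\in\Z$ and $\nu\in\Z^D$
\begin{equation}\label{eq:indep}
s+\nu\cdot\lambda=0,\quad|s|\le4H,\quad\|\nu\|_\infty\le4
\qquad\Longrightarrow\qquad s=0,\quad\nu=0.
\end{equation}
So an integer has at most one representation $s+\nu\cdot\lambda$ with $|s|\le2H$
and $\|\nu\|_\infty\le2$. For each element of $M-M$ having such a representation
with $\nu\ne0$, delete one index of $\supp\nu$ from $\{1,\dots,D\}$. The remaining
set $S$ has at least $D-N^2$ elements, and no element of $M-M$ has such a
representation with $\nu\ne0$ supported in $S$. Define
\[
R'(t)=R(t)\prod_{i\in S}\bigl(1+2w(t)\cos2\pi\lambda_it\bigr)
=\sum_{\nu\in\{-1,0,1\}^S}R(t)\,w(t)^{\|\nu\|_1}e\bigl((\nu\cdot\lambda)t\bigr).
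\]
Then $R'\ge0$. The term with index $\nu$ has its spectrum in the block
$\nu\cdot\lambda+[-H,H]$. These blocks are disjoint, and those with $\nu\ne0$ meet
neither $[-d,d]$ nor $M-M$. This proves (a) and $\int_\T R'=1$.

If a translate $M-l$ meets the blocks with indices $\nu$ and $\nu'$, then an
element of $M-M$ has the form $s+(\nu-\nu')\cdot\lambda$ with $|s|\le2H$. Hence
$\nu=\nu'$. So $\|R'\|_M\le\sup_k\|w^kR\|_M$, which gives (b).

For (c) consider on $\T^{1+D}$ the polynomial
\[
\Bigl(\frac1D\sum_{i=1}^D\cos2\pi t_i-w(t)\Bigr)^2R(t)
\prod_{i\in S}\bigl(1+2w(t)\cos2\pi t_i\bigr).
\]
Its degree is at most $H$ in $t$ and at most $3$ in each $t_i$. By
\eqref{eq:indep} its integral over $\T^{1+D}$ equals its integral along the curve
$t_i=\lambda_it$, which is the integral in (c). For fixed $t$ the product over $S$
is a probability density on $\T^D$. Under it the variables $\cos2\pi t_i$ are
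independent, with mean $w(t)$ for $i\in S$ and mean zero otherwise. Their average
has variance at most $1/D$ and mean within $N^2/D$ of $w(t)$. So the integral over
$(t_1,\dots,t_D)$ is at most $\kappa R(t)$, and (c) follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:slow}]
Fix $b\in(1,c)$ and put $\tau=(c-b)/(1+c)$, so that
\begin{equation}\label{eq:tau}
\frac{b+\tau}{1-\tau}=c\qquad\text{and}\qquad\frac1{1-\tau}\le c .
\end{equation}
For $j\in\N$ let $b_j=b^{2^{-j}}$ and
$U_j=\{t:\varepsilon4^{-j}\le|t|\le2\varepsilon4^{-j}\}$. Let $\phi_j\in\W$ be even,
real and supported in $U_j$, with $\|\phi_j\|_\W=1$.

\emph{The solution.} For a power of two $m$ and $\Lambda\in\N$, both depending on
$j$, let
\[
w_j(t)=\frac{b_j}m\sum_{k=1}^m\omega_k\cos2\pi k\Lambda t .
\]
Then $\|w_j\|_\W=b_j$, and $|w_j|\le b_j\sqrt{2/m}$ by \eqref{eq:rs}. As $w_j^2$
has at most $4m+1$ terms, the Cauchy--Schwarz inequality gives
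$\|w_j^2\|_\W\le2b_j^2\sqrt{4m+1}/m$. Fix $m$ so large that $|w_j|\le\frac12$ and
$\|w_j^2\|_\W\le1$. Then $\|w_j^k\|_\W\le b_j$ for all $k\ge0$.

For a polynomial $\phi$ and all large $\Lambda$ we have
$\|\phi w_j\|_\W=b_j\|\phi\|_\W$. By approximation $\|\phi_jw_j\|_\W\to b_j>1$ as
$\Lambda\to\infty$. So we can fix $\Lambda$ and a Fourier partial sum $h_j$ of
$\phi_jw_j$ with
\[
\beta_j:=\|h_j\|_\W-\|\phi_jw_j-h_j\|_\W-1>0 .
\]
Choose integers $k_j$ such that the polynomials $e(k_j\,\cdot)h_j$ have pairwise
disjoint spectra, and define
\begin{equation}\label{eq:xdag}
L\xdag=\sum_{j=1}^\infty a_j\,e(k_j\,\cdot)\,h_j
\end{equation}
with $a_j\in(0,1]$ so small that $|\xdag_k|\le s_k$ for all $k$. Since the $h_j$
are even and real, $\xdag$ is real.

\emph{The weight.} Put $\delta_0=2$ and choose $1\ge\delta_1>\delta_2>\dots\to0$
with $\psi(\delta_j)\le a_{j+1}\beta_{j+1}$ for $j\ge1$. By the hypotheses on
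$\gamma_n$ there are integers $0=N_0<N_1<\dots$ with
\begin{equation}\label{eq:Nj}
\gamma_n\ge2c\sqrt n/\delta_j\qquad\text{for all }n>N_j,\ j\ge0 .
\end{equation}
Starting from $d_0=1$, apply Lemma~\ref{le:riesz} successively with $w_j$, $b_j$,
$N_j$, $d_{j-1}$ and $\kappa_j=2^{-j}\tau^2\delta_j^2/N_j$, and call the results
$v_j$ and $d_j$. Set
\[
f_j=\phi_j\,(w_j-v_j),\qquad g=\min\{1,\delta_j/|f_j|\}\ \text{ on }U_j,\qquad
g=1\ \text{ elsewhere},
\]
where $\delta_j/0=\infty$. Since $|f_j|\le\frac32$, we have $g\ge\delta_j/2$ on
$U_j$. Since $f_j$ vanishes on the boundary of $U_j$, the weight is continuous
away from zero. Moreover, zero is a limit of points $t\ne0$ with $g(t)=1$.
Therefore
\begin{equation}\label{eq:point}
g(t)|f(t)|\le\|gf\|_{L^\infty}\qquad\text{for all }f\in\W
\text{ and \emph{every} }t\in\T .
\end{equation}

\emph{Proof of (b).} We have $\|gf_j\|_{L^\infty}\le\delta_j$ and
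$\|h_j\|_\W-\|f_j-h_j\|_\W\ge\beta_j$. Apply Lemma~\ref{le:lower} to
$h=a_je(k_j\,\cdot)h_j$ and $f=a_je(k_j\,\cdot)f_j$. For $j\ge2$ and
$\delta_j\le\delta\le\delta_{j-1}$ it gives
$\cE(\xdag,\delta)\ge a_j\beta_j\ge\psi(\delta_{j-1})\ge\psi(\delta)$.

\emph{Proof of (a).} Let $1\le|M|\le n$ and define $J$ by $N_{J-1}<n\le N_J$.
Starting from $R_{J-1}=1$, Lemma~\ref{le:riesz} produces densities
$R_j=(R_{j-1})'$ for $j\ge J$. The coefficients of $R_j$ in $[-d_j,d_j]$ are never
changed afterwards, and $d_j\to\infty$. So $R_j\,dt$ converges weakly* to a
probability measure $\mu$. By the three assertions of the lemma, $\hat\mu(k-l)=0$
for distinct $k,l\in M$, and
\[
\|\mu\|_M\le\prod_{j}b_j=b,\qquad
\int(v_j-w_j)^2\,d\mu\le\kappa_j\quad(j\ge J).
\]
By Chebyshev's inequality the set $B=\bigcup_{j\ge J}\{|v_j-w_j|>\delta_j\}$
satisfies $\mu(B)\le\tau^2/n$. For $j\ge J$ we have $g=1$ on $U_j\setminus B$.
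Hence $g\ge\delta_{J-1}/2$ on $\T\setminus B$.

Now let $x\in\ell^1$ and $f=Lx$. Put $X(t)=\sum_{k\in M}\xi_ke(-kt)$ with
$|\xi_k|=1$ and $\xi_kx_k=|x_k|$. Then $\int|X|^2d\mu=|M|\le n$ and
\[
\Bigl|\int fX\,d\mu\Bigr|
=\Bigl|\sum_{l\in\Z}x_l\sum_{k\in M}\xi_k\hat\mu(k-l)\Bigr|
\ge\|P_Mx\|_1-b\,\|(I-P_M)x\|_1 .
\]
On the other hand, split the integral into its parts over $\T\setminus B$ and $B$.
Using \eqref{eq:point} and the Cauchy--Schwarz inequality we find
\[
\Bigl|\int fX\,d\mu\Bigr|
\le\frac{2\sqrt n}{\delta_{J-1}}\,\|A_gx\|_{L^\infty}+\tau\|x\|_1 .
\]
Together with \eqref{eq:tau} and \eqref{eq:Nj} these two estimates give
\eqref{eq:nsp}, and Lemma~\ref{le:dual} completes the proof.
\end{proof}

\section{Data in a Hilbert space}\label{sc:hilbert}

The measures $\mu$ above concentrate on sets of very small Lebesgue measure,
which an integral norm hardly sees. For $r<\infty$ we therefore need a different
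construction. In the next theorem the stability estimate is stated for the weakest
of the norms in \eqref{eq:Ag}, so it holds for all of them.

\begin{theorem}\label{th:hilbert}
For each $\varepsilon\in(0,1)$ there are an even weight $g$ with
$|\{g=1\}|\ge1-\varepsilon$, a real sequence $\xdag$ with
$L\xdag\in C^\infty(\T)$, and a constant $C$ such that
\begin{itemize}
\item[(a)] for all $x\in\ell^1$ and $n\in\N$,
\[
\|x\|_1\le C\ln^5(2n)\,\sigma_n(x)+Cn^{20}\,\|A_gx\|_{L^1},
\]
\item[(b)] for $Y=L^r(\T)$, $1\le r\le\infty$, and all sufficiently small
$\delta>0$,
\[
\cE(\xdag,\delta)\ge\exp\bigl(-(\ln\ln(1/\delta))^3\bigr).
\]
\end{itemize}
\end{theorem}

\begin{remark}
For $r=2$, Parseval's identity turns $A_g$ into convolution with $\hat g$, which is
a bounded, injective, self-adjoint operator on $\ell^2(\Z)$. By (a) and
Lemma~\ref{le:upper}, for each $q<1$ the error of $\ell^q$-regularization on the
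balls of $\ell^q$ is $\cO(\delta^\kappa)$ for all $\kappa<(1-q)/(1+19q)$. The
sequence $\xdag$ lies in every $\ell^q$, so each exponent $\kappa<1$ is reached
for it by taking $q$ small. By (b), $\ell^1$-regularization reaches no exponent
$\kappa>0$.
\end{remark}

In the two lemmas below $C$ denotes absolute constants. The first provides a
function of logarithmic norm with two level sets, each of which controls all
almost $N$-sparse functions. Its shape, a sum of few almost disjointly supported
terms of bounded norm, was suggested by the sink function of \cite{CMS}. The
avoidance of collisions between frequencies follows the idea of expander based
recovery \cite{BGIKS}.

\begin{lemma}\label{le:digits}
For each integer $N\ge2$ there is an even real $u\in\W$ with $\|u\|_\W\le C\ln N$
such that, both for $Z=\{u=1\}$ and for $Z=\{u=-1\}$,
\[
\|f\|_\W\le4\,\sigma_N(f)+CN^{7/2}\int_Z|f|\qquad\text{for all }f\in\W.
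\]
\end{lemma}

\begin{proof}
Let $m=\lceil8\ln N\rceil$, $\tau=1/(64mN)$ and $H=4N/\tau$. The function
$\theta=2\Delta_{2\tau}-\Delta_\tau$ equals one on $[-\tau,\tau]$, vanishes outside
$(-2\tau,2\tau)$ and has $\|\theta\|_\W\le3$. For an integer $B>2HN$ put
\[
u(t)=\sum_{i=1}^m\theta(B^it)-\sum_{i=m+1}^{2m}\theta(B^it).
\]
Then $\|u\|_\W\le6m$. We call the indices $1,\dots,m$ admissible for $Z=\{u=1\}$,
and the indices $m+1,\dots,2m$ admissible for $Z=\{u=-1\}$.

Let $i$ be admissible and $t\notin Z$. Then, modulo one, either
$B^it\notin[-\tau,\tau]$ or $B^lt\in(-2\tau,2\tau)$ for one of the $2m-1$ indices
$l\ne i$. With respect to $F_H(B^it)\,dt$ the first event has measure at most
$1/(2H\tau)=1/(8N)$. The measure of each of the others tends to $4\tau$ as
$B\to\infty$, because the distribution of $(B^it,B^lt)$ tends to Lebesgue measure
on $\T^2$. Since $(2m-1)4\tau<1/(8N)$, we can fix $B$ so that, for both sets $Z$
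and all admissible $i$,
\begin{equation}\label{eq:leak}
\int_{\T\setminus Z}F_H(B^it)\,dt\le\frac1{4N}.
\end{equation}

Let $f=Lx\ne0$ and let $M$ index $N$ entries of $x$ of largest modulus. Equip $M$
with the probabilities $|x_k|/\|P_Mx\|_1$. For $0\le i\le2m$ let $\cQ_i$ be the
partition of $M$ obtained by cutting between consecutive elements whose distance
exceeds $2HB^i$. Then $\cQ_{i-1}$ refines $\cQ_i$, and its classes have diameter
at most $2HNB^{i-1}<B^i$. The entropies $S_i$ of these partitions satisfy
$\ln N\ge S_0\ge\dots\ge S_{2m}\ge0$. Hence there is an admissible $i$ with
$S_{i-1}-S_i\le(\ln N)/m\le\frac18$.

In each class of $\cQ_i$ select a class of $\cQ_{i-1}$ of largest probability, and
let $M'$ be the union of the selected classes. A probability vector with largest
entry $\pi_*$ has entropy at least $-\ln\pi_*\ge1-\pi_*$. Since $S_{i-1}-S_i$ is
the conditional entropy of $\cQ_{i-1}$ given $\cQ_i$, the set $M\setminus M'$ has
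probability at most $\frac18$. That is,
\[
\|P_{M'}x\|_1\ge\tfrac78\bigl(\|x\|_1-\sigma_N(x)\bigr).
\]
Two distinct elements of $M'$ have distance less than $B^i$ or more than $2HB^i$.
So the integers $k+sB^i$ with $k\in M'$ and $|s|<H$ are pairwise distinct.

Put $X(t)=\sum_{k\in M'}\xi_ke(-kt)$ with $|\xi_k|=1$ and $\xi_kx_k=|x_k|$. It
follows that all coefficients of $X(t)F_H(B^it)$ have modulus at most one, and that
the coefficient at $-k$ is $\xi_k$ for $k\in M'$. Thus
\[
\Bigl|\int_\T f(t)X(t)F_H(B^it)\,dt\Bigr|\ge2\|P_{M'}x\|_1-\|x\|_1
\ge\tfrac34\|x\|_1-\tfrac74\sigma_N(x).
\]
By $|X|\le N$ and \eqref{eq:leak}, the left-hand side is at most
$NH\int_Z|f|+\frac14\|x\|_1$. As $NH=256mN^3\le CN^{7/2}$, the lemma follows.
\end{proof}

The second lemma allows us to switch between the two level sets.

\begin{lemma}\label{le:switch}
Let $K,\Lambda,n\in\N$, let $N\ge129K^2n^2$ and let $u$ be as in
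Lemma~\ref{le:digits}. Let $\rho:\T\to\{-1,1\}$ be constant on each of the arcs
$(\frac{i-1}{2K},\frac i{2K})$, $1\le i\le2K$, and put
$Z=\{t:u(t)=\rho(\Lambda t)\}$. Then
\[
\|f\|_\W\le CK\ln(2n)\,\sigma_n(f)+CN^{7/2}\int_Z|f|
\qquad\text{for all }f\in\W.
\]
\end{lemma}

\begin{proof}
On each arc place the trapezoid of height one which vanishes at the endpoints and
has ramps of width $\tau=1/(4Kn)$. Its $k$-th coefficient has modulus at most
\[
\min\Bigl\{\frac1{2K},\ \frac1{\pi|k|},\ \frac1{\pi^2\tau k^2}\Bigr\}.
\]
So its norm in $\W$ is at most $C\ln(2n)$, and the indices $|k|>64K^2n$ contribute
at most $1/(64K)$ to this norm. Let $\phi_\pm(t)$ be the sum of the trapezoids on
the arcs where $\rho=\pm1$, evaluated at $\Lambda t$. Then
\[
\|\phi_\pm\|_\W\le CK\ln(2n),\qquad\sigma_{129K^2n}(\phi_\pm)\le\tfrac1{32}.
\]
Multiplying a best $n$-term approximation of $f$ by a best $129K^2n$-term
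approximation of $\phi_\pm$, we get
$\sigma_N(f\phi_\pm)\le\|\phi_\pm\|_\W\,\sigma_n(f)+\frac1{32}\|f\|_\W$. Moreover
$0\le\phi_\pm\le1$ and $\{u=\pm1\}\cap\{\phi_\pm\ne0\}\subseteq Z$. Hence
Lemma~\ref{le:digits} yields
\[
\|f\phi_\pm\|_\W\le CK\ln(2n)\,\sigma_n(f)+\tfrac18\|f\|_\W+CN^{7/2}\int_Z|f| .
\]
The function $\phi_0=1-\phi_+-\phi_-$ is nonnegative with integral
$2K\tau=1/(2n)$. So every coefficient of $f\phi_0$ has modulus at most
$\|f\|_\W/(2n)$. Summing over the positions of the $n$ largest coefficients of $f$
gives
\[
\|f\|_\W-\sigma_n(f)\le\|f\phi_+\|_\W+\|f\phi_-\|_\W+\tfrac12\|f\|_\W .
\]
The last two displays imply the assertion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:hilbert}]
For $j\in\N$ let $N_j=2^{2^j}$, and let $u_j$ be the function from
Lemma~\ref{le:digits} for $N_j$. Then $\|u_j\|_\W\le C_02^j$ with an absolute
constant $C_0$. Put $K_j=16^jK_0$, where $K_0$ is a power of two so large that
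\begin{equation}\label{eq:K0}
1+C_02^j\le2^{-j-2}\bigl(\tfrac12\sqrt{K_j}-1\bigr)\qquad\text{for all }j\in\N .
\end{equation}

\emph{One sparsity level.} Let $\rho_j:\T\to\{-1,1\}$ be even and equal to
$\omega_i$ on $(\frac{i-1}{2K_j},\frac i{2K_j})$ for $1\le i\le K_j$. Set
$Q_j(t)=\rho_j(t)\sin^2(2\pi K_jt)$. The integral of $|Q_j|$ over one arc is
$1/(4K_j)$. So \eqref{eq:rs}, used on both halves of the circle, gives
$|\hat Q_j(k)|\le(2K_j)^{-1/2}$. Since $\sum_k|\hat Q_j(k)|^2=\frac38$, we get
$\|Q_j\|_\W\ge\frac12\sqrt{K_j}$. Furthermore $Q_j\in C^1(\T)$ with
$|Q_j'|\le2\pi K_j$, so that $\sum_kk^2|\hat Q_j(k)|^2\le K_j^2$. By the
Cauchy--Schwarz inequality, the Fourier partial sum $w_j$ of $Q_j$ of order
$2K_j^2$ satisfies $\|Q_j-w_j\|_\W\le1$.

Let $\Lambda_1=1$ and $\Lambda_{j+1}=(4K_j^2+1)\Lambda_j$. The function
\[
G_j(t)=Q_j(\Lambda_jt)-\sin^2(2\pi K_j\Lambda_jt)\,u_j(t)
\]
vanishes on $Z_j=\{t:u_j(t)=\rho_j(\Lambda_jt)\}$. The squared sine has norm one
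in $\W$, so \eqref{eq:K0} gives
\begin{equation}\label{eq:Gj}
\|G_j-w_j(\Lambda_j\,\cdot)\|_\W\le1+C_02^j\le2^{-j-2}\|w_j\|_\W .
\end{equation}

\emph{All levels up to $J$.} For $J\in\N$ let $T_J=\Delta_{\varepsilon2^{-J-1}}$.
It has a Fourier partial sum $\tilde T_J$ of order at most $C2^J/\varepsilon$ with
$\|T_J-\tilde T_J\|_\W\le\frac1{10}\|\tilde T_J\|_\W$. Put
\[
f_J(t)=\frac{T_J(\Lambda_{J+1}t)}{\|\tilde T_J\|_\W}
\prod_{j=1}^J\frac{G_j(t)}{\|w_j\|_\W},\qquad
h_J(t)=\frac{\tilde T_J(\Lambda_{J+1}t)}{\|\tilde T_J\|_\W}
\prod_{j=1}^J\frac{w_j(\Lambda_jt)}{\|w_j\|_\W}.
\]
Both functions are even and real. The integers $\sum_{j=1}^{J+1}l_j\Lambda_j$ with
$l_j\in\Z$ and $|l_j|\le2K_j^2$ for $j\le J$ are pairwise distinct. Therefore
$\|h_J\|_\W=1$. Expanding the product and using \eqref{eq:Gj} we obtain
\[
\|f_J-h_J\|_\W\le\tfrac{11}{10}\prod_{j=1}^J(1+2^{-j-2})-1
\le\tfrac{11}{10}\exp(\tfrac14)-1<\tfrac12 .
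\]
In particular $|f_J|\le\frac32$. Also $\deg h_J\le D_J:=2^{C_1J^2}$ for some
$C_1\in\N$ depending only on $\varepsilon$.

\emph{The weight.} With $\delta_J=N_J^{-1/2}$ define
\[
g=\inf_{J\in\N}\min\{1,\delta_J/|f_J|\}.
\]
The set $\{f_J\ne0\}$ has measure at most $\varepsilon2^{-J}$. So $g=1$ outside a
set of measure at most $\varepsilon$, and $g>0$ almost everywhere by the
Borel--Cantelli lemma. We reset $g$ to one on the null set where it vanishes. Then
$g$ is an even weight with $\|gf_J\|_{L^\infty}\le\delta_J$. On $Z_j$ all $f_J$ with
$J\ge j$ vanish, and therefore $g\ge\delta_j/2$ on $Z_j$.

\emph{Proof of (a).} Given $n$, let $j\ge1$ be minimal with $N_j\ge129K_j^2n^2$.
Note that $K_j=K_0(\log_2N_j)^4$. If $j>1$, minimality gives
$N_{j-1}\le CN_{j-1}^{1/5}n^2$. In every case we thus have $N_j\le Cn^5$ and
$K_j\le C\ln^4(2n)$. Lemma~\ref{le:switch}, applied to $Z_j$ and $f=Lx$, yields
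\[
\|x\|_1\le CK_j\ln(2n)\,\sigma_n(x)+CN_j^{7/2}\cdot2N_j^{1/2}\,\|A_gx\|_{L^1},
\]
which is (a).

\emph{Proof of (b).} Define $\xdag$ by \eqref{eq:xdag} with the present $h_J$, with
$k_J=3D_J$ and $a_J=\exp(-J^{5/2})$. The $J$-th term has its spectrum in
$[2D_J,4D_J]$, and these intervals are disjoint. Since $\sum_Ja_JD_J^m<\infty$ for
every $m$, the function $L\xdag$ is smooth. For small $\delta$ let $J$ be minimal
with $\delta_J\le\delta$. Then $J\le2+\log_2\log_2(1/\delta)$.
Lemma~\ref{le:lower}, with $h=a_Je(k_J\,\cdot)h_J$ and $f=a_Je(k_J\,\cdot)f_J$,
gives $\cE(\xdag,\delta)\ge\frac12\exp(-J^{5/2})$. This implies (b).
\end{proof}

\section{Outlook}\label{sc:outlook}

Theorems~\ref{th:root} and~\ref{th:slow} settle the question for $r=\infty$. For
$r=2$, Theorem~\ref{th:hilbert} shows that polynomial constants in \eqref{eq:rip}
do not yield H\"older rates for \eqref{eq:l1}. We have not tried to optimize the
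exponent $20$, and we do not know the critical growth in this case. Nor do we know
whether, for $r=2$, polynomial constants are compatible with arbitrarily slow
convergence.

Some irregularity of the weights is unavoidable. If a negative power of $g$ is
integrable, Proposition~\ref{pr:always} gives polynomial constants with $c<1$, and
hence a H\"older rate on every $\ell^q$, $q<1$. It would be of interest to describe
the weights for which $\ell^1$-regularization attains the best H\"older exponent
that the problem allows.

\end{document}
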